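# Perfect classification without data piling in analytic latent factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a spiked covariance model, two classes can be told apart without error as the dimension grows, even though the training sample size stays fixed. The known mechanism, the piling of test data along one direction, needs more observations than spikes. We study nonlinear factor models, which can have infinitely many spikes. Each observation has a latent position with an unknown density on a $d$-dimensional manifold. Scaled squared distances converge, at a known rate, to a real analytic function of these positions that is specified up to $k$ parameters. Under a nondegeneracy condition and a separation condition, a minimum-distance classifier is asymptotically perfect with $(d+1)(d+2)/2+k$ training observations, whatever the number of spikes. For every $d$ and $k$, there are such models in which no classifier is perfect with one observation fewer. Symmetries lower the bound, to $m+3$ for the linear model with $m$ spikes and to $d+4$ for a Gaussian-kernel model. In the latter, every linear classifier fails if the mean difference is weak enough. For $d\ge2$ we also obtain perfect clustering.

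**MSC2020 subject classifications:** Primary 62H30, 62H25; secondary 52C25.

**Keywords and phrases:** Data piling, high dimension low sample size, latent manifold, nonlinear factor model, rigidity.

## 1. Introduction

Many classification problems come with a few labeled observations and a very large number of variables. The high-dimension, low-sample-size (HDLSS) regime of Hall, Marron and Neeman (2005) describes this situation by letting the dimension $p$ diverge while the training sample size $n$ is fixed. A classifier is *perfect* if its error probability tends to zero for both classes.

Perfect classification is hardest when the variables share strong factors, whose effect does not average out over the variables. Chang, Ahn and Jung (2021) showed that it remains possible when the common covariance matrix has $m$ eigenvalues of order $p$, called spikes. Building on the maximal data piling direction of Ahn and Marron (2010), they constructed a negatively ridged direction along which test data pile on two points. Their construction uses $n\ge m+3$ observations. It has been extended to unequal covariances (Kim, Ahn and Jung, 2022) and to several classes (Kim et al., 2024). Other treatments of strong factors let $n$ grow (Aoshima and Yata, 2019; Bing and Wegkamp, 2022). The support vector machine is in general not perfect under strong spikes (Nakayama, 2026).

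A piling direction has to be orthogonal to every spike, and each spike costs one observation. This is a serious restriction, because a single nuisance variable acting nonlinearly can produce infinitely many spikes. The random Fourier features (Rahimi and Recht, 2007) in the experiments of Chang, Ahn and Jung (2021) are a nonlinear map of this kind. Is perfect classification from a fixed sample peculiar to linear factors?

We show that it is not, and that the relevant count is the number $d$ of latent coordinates. Suppose that the latent positions have a density, and that the limiting distance between two observations is an analytic function of their positions, known up to $k$ parameters. Under the nondegeneracy and separation conditions of Section 2, perfect classification is possible with

$$
n^*=\frac{(d+1)(d+2)}{2}+k-s \tag{1.1}
$$

training observations, divided between the classes in any way. Here $s\ge 0$ counts coordinates that symmetries can remove, and $s=0$ is always allowed. In the linear model, (1.1) equals $m+3$. For every $d$ and $k$, the bound with $s=0$ is the best possible. We also give a model in which $d+4$ observations suffice, although linear classifiers fail at any prescribed sample size once the mean difference is weak enough.

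The mechanism is rigidity. For almost every latent configuration, no configuration with the wrong test label has the same pairwise distances. The main difficulty is that the competing configuration may move every training point, change the parameters and be degenerate in any way.

Our models include Gaussian process latent variable models with analytic kernels (Lawrence, 2005). The recovery of latent geometry from many variables is studied by Whiteley, Gray and Rubin-Delanchy (2022). Determining points from distances is the subject of rigidity theory, in Euclidean space (Asimow and Roth, 1978; Gortler, Healy and Thurston, 2010) and on curves (Charalambides, 2014). Gromov (1999) reconstructs a metric measure space from the laws of its distance matrices of all sizes, whereas we have one matrix of bounded size. Dimension counting as a route to identifiability appears in Sauer, Yorke and Casdagli (1991) and Sontag (2002), and we borrow that general idea. To our knowledge, neither the bound (1.1) nor its use for classification has appeared before.

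## 2. Latent factor models in high dimensions

### 2.1. Limiting distances

Let $X_1,\dots,X_n\in\mathbb R^p$ be training observations with labels $\ell_1,\dots,\ell_n\in\{1,2\}$, of which $n_c$ equal $c$. The test observation $X_0$ has the unknown label $\ell_0$. Observation $i$ has an unobserved position $x_i$ in a manifold $M_{\ell_i}$. Write $M$ for the disjoint union of $M_1$ and $M_2$, and $M^\ell=\prod_i M_{\ell_i}$. All manifolds are real analytic, second countable and without boundary. Null sets are defined by Lebesgue measure in charts.

**Assumption 1.** *The manifolds $M_1,M_2$ are connected and have dimension $d\ge1$. The parameter space $\Theta$ is a manifold of dimension $k\ge0$. The known function $(\theta,x,y)\mapsto\rho_\theta(x,y)$ is analytic on $\Theta\times M\times M$ and symmetric in $x,y$.*

**Assumption 2.** *The law of $x=(x_0,\dots,x_n)$ is absolutely continuous on $M^\ell$ and does not depend on $p$. For an unknown $\theta\in\Theta$ and a known positive sequence $r_p\to0$,*

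$$
D_{ij}:=p^{-1}\|X_i-X_j\|^2=\rho_\theta(x_i,x_j)+O_P(r_p),\qquad i\ne j .
$$

Only the limiting distance is parametric. The latent density, the noise distribution and the map from $M$ to $\mathbb R^p$ are unknown. If the variables are independent and identically distributed given $x$, with finite fourth moments, one may take $r_p=p^{-1/2}$.

In the following examples $M_1$ and $M_2$ are copies of one manifold, and $(z,c)$ denotes the point $z$ in copy $c$.

**Example 1 (linear factors).** Let $M_c=\mathbb R^m$, $\theta=(\Delta^2,\tau^2)\in(0,\infty)^2$ and

$$
\rho_\theta\{(z,c),(z',c')\}=\|z-z'\|^2+\Delta^2 1\{c\ne c'\}+2\tau^2 .
$$

This is the limit in the strongly spiked model of Chang, Ahn and Jung (2021), by their Lemma C.1. The vector $z$ holds the limiting principal scores, and $\Delta$ is the scaled length of the mean difference outside the leading eigenspace. The spike sizes and the rest of the mean difference are absorbed in the law of $z$. Assumption 2 adds a density for the scores and a rate.

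**Example 2 (Gaussian-kernel factors).** Let $M_c=\mathbb R^d$ and $\kappa(z,z')=\exp(-\|z-z'\|^2/2)$. Put $y_i=1/2$ in class 1 and $y_i=-1/2$ in class 2. The $j$th variable of observation $i$ is

$$
\sigma f_j(z_i)+\delta y_i\eta_j+\tau\varepsilon_{ij}. \tag{2.1}
$$

The $f_j$ are centered Gaussian processes with covariance $\kappa$, and the $\eta_j,\varepsilon_{ij}$ are standard normal. They are independent of each other and of the latent positions. With $\theta=(\sigma^2,\delta^2,\tau^2)\in(0,\infty)^3$,

$$
\rho_\theta\{(z,c),(z',c')\}=2\sigma^2\{1-\kappa(z,z')\}+\delta^2 1\{c\ne c'\}+2\tau^2 .
$$

Suppose that the $z_i$ are independent with a common density, and condition on the $f_j$ and $\eta_j$. The classes then have a common covariance matrix. Since $\kappa$ has infinite rank, any fixed number of its leading eigenvalues are of order $p$.

**Example 3 (a compact nuisance manifold).** Let $M_c$ be copies of a compact connected manifold $M_0$. Let $F_\theta$ be an injective $C^1$ immersion of $M_0$ into a Hilbert space, and let

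$$
\rho_\theta\{(z,c),(z',c')\}=\|F_\theta(z)+\mu_{c,\theta}-F_\theta(z')-\mu_{c',\theta}\|^2+2\tau_\theta^2 .
$$

We require that $\rho$ be analytic and that the two translates $F_\theta(M_0)+\mu_{c,\theta}$ be disjoint. The mean difference may lie entirely in the span of the factors.

### 2.2. Nondegeneracy, separation and symmetry

The first condition says that distances to either class locate a typical point, at least locally.

**Assumption 3.** *For every $\theta$ and all $a,c\in\{1,2\}$, there is $y\in M_c$ at which the differentials $\{d_y\rho_\theta(u,y):u\in M_a\}$ span the cotangent space.*

The second condition says that the classes are different. For a nonempty open subset $U$ of $M_1$ or of $M_2$, a *class-$c$ profile on $U$* is a function $u\mapsto\rho_\theta(u,y)$ with $y\in M_c$. We ask that one class not be an analytic continuation of the other.

**Assumption 4.** *Fix any $\theta$, $U$ and $c$. Let $T$ be a connected manifold and let $F$ be analytic on $U\times T$. If $F(\cdot,t)$ is a class-$c$ profile for all $t$ in a nonempty open set, then for no $t\in T$ is $F(\cdot,t)$ a profile of the other class.*

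A *symmetry at $\theta$* is a class-preserving map $\gamma:M\to M$ with $\rho_\theta(\gamma x,\gamma y)=\rho_\theta(x,y)$ for all $x,y$. Let $0\le s\le d(d+1)/2$. We say that the model has *$s$ removable coordinates* if each product $M_{c_1}\times\dots\times M_{c_d}$ contains a submanifold $Z$ of codimension $s$ such that, for every $\theta$, each $d$-tuple in the product is carried into $Z$ by some symmetry at $\theta$. Every model satisfies this with $s=0$.

**Lemma 2.1.** *Examples 1–3 satisfy Assumptions 3 and 4. Examples 1 and 2 have $d(d+1)/2$ removable coordinates, where $d=m$ in Example 1.*

Proofs are collected in Appendix A.

## 3. Rigidity and perfect classification

### 3.1. Distances determine the labels

Write $G(\theta,x)=(\rho_\theta(x_i,x_j))_{i<j}$. Given $\theta$ and $x\in M^\ell$, a *rival with labels $\ell'$* is a pair $(\theta',x')\in\Theta\times M^{\ell'}$ such that $G(\theta',x')=G(\theta,x)$.

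**Theorem 3.1.** *Suppose that Assumptions 1, 3 and 4 hold, that the model has $s$ removable coordinates, and that $n\ge n^*$. For every $\theta$, every $\ell$ and almost every $x\in M^\ell$:*

*(i) no rival has labels that differ from $\ell$ in exactly one position;*

*(ii) if $d\ge2$, every rival has the labels $\ell$, up to interchanging the two class names.*

The proof explains the value of $n^*$. Take $d$ points, including the test point, as anchors. Distances to the anchors give local coordinates for the other $n+1-d$ points. Once the distances among the anchors are matched, a rival has at most $d(d+1)/2+k-s$ degrees of freedom in its parameters and anchors. Freezing these imposes that many constraints on the other points. When $n\ge n^*$, two of those points remain jointly unconstrained. Their motion matches whole families of profiles, and Assumption 4 then determines the label.

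### 3.2. Perfect classification

Fix a continuous function $\omega\ge0$ on $\Theta\times M^{n+1}$ with compact sublevel sets. With $D=(D_{ij})_{i<j}$, define

$$
Q(\ell')=\inf_{(\theta',x')\in\Theta\times M^{\ell'}}\big\{\|D-G(\theta',x')\|+r_p\,\omega(\theta',x')\big\}. \tag{3.1}
$$

The *minimum-distance classifier* assigns $X_0$ to a class $c$ that minimizes $Q(c,\ell_1,\dots,\ell_n)$. The penalty keeps the fit from escaping to infinity. If $\Theta$ and $M$ are compact, one may take $\omega=0$, and $r_p$ need not be known.

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold, that the model has $s$ removable coordinates, and that $n\ge n^*$.*

*(i) The minimum-distance classifier is perfect.*

*(ii) If $d\ge2$, minimizing $Q$ over all label vectors recovers the partition of the $n+1$ observations with probability tending to one.*

One classifier works for every $\theta$ and every latent density. In Example 1 the theorem requires $n\ge m+3$, the sample size used by Chang, Ahn and Jung (2021). In Example 2 it requires $n\ge d+4$. Thus five observations suffice in (2.1) with one latent coordinate, although there are infinitely many spikes and $\sigma,\delta,\tau$ are unknown.

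### 3.3. Classes of different shapes

Assumption 3 can fail when the classes vary in different directions. If one class is compact and has a few more observations, it is enough that the classes be disjoint.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, except that $M_1$ and $M_2$ may have any dimensions between $1$ and $d$. Let*

$$
\rho_\theta(x,y)=\|\Phi_\theta(x)-\Phi_\theta(y)\|^2+2\tau_\theta^2,
$$

*where $\Phi_\theta$ maps $M$ into a Hilbert space. Assume that $M_1$ is compact and that, for every $\theta$, $\Phi_\theta$ is an injective $C^1$ immersion on $M_1$ with $\Phi_\theta(M_1)\cap\Phi_\theta(M_2)=\emptyset$. The minimum-distance classifier is perfect if*

$$
n_1\ge\frac{(d+1)(d+2)}2+k+d+1 .
$$

## 4. How many observations are needed?

### 4.1. The bound is sharp

The next result applies to all classifiers, including those that use more than pairwise distances.

**Theorem 4.1.** *Let $d\ge1$, $k\ge0$ and $s=j(j+1)/2$ for some $0\le j<d$. Suppose that $n_1+n_2<n^*$. There is a model satisfying Assumptions 1, 3 and 4, with $s$ removable coordinates, and a family of data distributions satisfying Assumption 2 with $r_p=p^{-1/2}$, such that no sequence of classifiers is perfect throughout the family.*

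The two classes in the proof are translates of a polynomial graph in $\mathbb R^{d+1}$. Rigid motions of that space have $(d+1)(d+2)/2$ degrees of freedom, and placing a point on a hypersurface uses only one. For $d=2$, this is the classical kinematic rule that six contacts are needed to locate a rigid body.

Since $k$ is arbitrary, no fixed sample size works for all polynomial factor models with a given $d$. Some restriction on the limiting distance is therefore necessary.

**Remark 4.1.** Disjoint smooth classes are not enough, even with no unknown parameter. Let $P$ be $C^\infty$, equal to $0$ on $(-\infty,1]$ and to $-1$ on $[2,\infty)$. Take the graphs of $P$ and $P+1$ as the classes, with standard normal abscissae. With positive probability, all training abscissae are below $-1$ and a class-1 test abscissa lies in $(0,1)$. A horizontal shift by $2$ preserves all distances and training labels, and moves the test point into class 2. The two laws of the distances thus have a common component for every $n$.

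### 4.2. Typical polynomial models

Quadratic growth in $d$ is a worst case. Most polynomial models of high degree need far fewer observations, as a prevalence argument in the manner of Sauer, Yorke and Casdagli (1991) shows.

**Proposition 4.2.** *Let $M_1,M_2$ be disjoint connected $d$-dimensional submanifolds of $\mathbb R^q$. Let $\varphi$ be the vector of nonconstant monomials of degree at most $b$, where $b\ge4d+3$. For known $\tau$ and a known positive definite matrix $H$, let*

$$
\rho(x,y)=\{\varphi(x)-\varphi(y)\}^TH\{\varphi(x)-\varphi(y)\}+2\tau^2 .
$$

*For almost every $H$, the minimum-distance classifier is perfect under Assumption 2 whenever $n\ge2d+1$.*

### 4.3. Linear classifiers

A *linear classifier* chooses class 1 if $w^TX_0\ge b$, where $w$ and $b$ are any measurable functions of the training data. Thresholding along a data piling direction is a special case.

**Theorem 4.3.** *In model (2.1), let the $z_i$ be independent $N(0,I_d)$ vectors and suppose that $n\delta^2\le\sigma^2$. There is $\epsilon>0$ such that, for every $p$, the two class-conditional error probabilities of every linear classifier average at least $\epsilon$.*

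Perfect linear classification in this model therefore needs more than $\sigma^2/\delta^2$ observations, which is unbounded as the mean difference weakens. The minimum-distance classifier needs at most $d+4$ for every $\delta>0$.

## 5. Discussion

Perfect classification from a fixed sample does not require finitely many spikes. In the analytic models considered here, the number of pairwise distances grows faster than the number of latent coordinates, and the resulting relations identify the label. For linear factors, these relations can be expressed through a piling direction. Theorem 4.3 shows that in general they cannot.

We have not obtained a rate in $p$, and the minimization in (3.1) is not convex. We also make no claim that a particular image or microarray data set follows one of these models. The bound (1.1) is sharp over the classes of models in Theorem 4.1, but an individual model may need fewer observations. In particular, we do not claim that $d+4$ is minimal in Example 2.

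## Appendix A: Technical details

### A.1. Preliminary results

We use Sard's theorem and the analytic constant rank theorem. We also use the fact that an analytic function on a connected manifold either vanishes identically or has a null zero set. See Krantz and Parks (2002) for background.

**Lemma A.1.** *Let $R:\mathcal X\times\mathcal W\to\mathbb R^r$ be an analytic map on a product of manifolds. If $\{x:R(x,w)=0\text{ for some }w\}$ is not null, there is an analytic map $w(\cdot)$ on a nonempty open subset of $\mathcal X$ with $R(x,w(x))=0$.*

*Proof.* Let $f=\|R\|^2$. On a connected component where $f\not\equiv0$, each zero of $f$ has finite order. At such a zero, some partial derivative in a chart, possibly $f$ itself, vanishes while its gradient does not. The zero set in this component is therefore covered by countably many connected analytic hypersurfaces. Restricting $f$ to them and inducting on dimension shows that $\{f=0\}$ is a countable union of analytic submanifolds.

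One of these has a non-null projection to $\mathcal X$. By Sard's theorem, the projection is a submersion at some point, so it has a local analytic section. □

**Lemma A.2.** *Let $V_1,\dots,V_r$ be finite-dimensional vector spaces, $r\ge2$. If a subspace $L\subset\bigoplus_jV_j$ has codimension at most $r-2$, then $L$ projects onto $V_i\oplus V_j$ for some $i\ne j$.*

*Proof.* Otherwise the annihilator $L^\circ$ contains, for each pair $i\neq j$, a nonzero covector supported on $\{i,j\}$. Let $S$ be the set of $j$ for which $L^\circ$ has no nonzero covector supported on $\{j\}$. For each $j\notin S$, choose such a covector.

If $S$ is nonempty, fix $j_0\in S$. For each other $j\in S$, choose a nonzero covector of $L^\circ$ supported on $\{j_0,j\}$. Its $j$th component is nonzero because $j_0\in S$.

We have chosen at least $r-1$ covectors. Each is nonzero at an index where all the others vanish, so they are independent. This contradicts $\dim L^\circ\le r-2$. □

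**Lemma A.3.** *Fix $\theta$ and labels on more than $d$ indices. Suppose that the classes occurring have dimension $d$, and that the condition of Assumption 3 holds for all $a,c$ among them. On an open set of configurations of full measure:*

*(a) for each $j$ and any $d$ other indices $a$, the differentials of $\rho_\theta(x_a,\cdot)$ at $x_j$ are independent;*

*(b) for any set $A$ of $d$ indices, the $d(d-1)/2$ functions $\rho_\theta(x_a,x_{a'})$, with $a<a'$ in $A$, have independent differentials.*

*Proof.* The wedge product of $d$ differentials is analytic. Hence the spanning condition holds at almost every $y\in M_c$, simultaneously for the classes concerned. At such a $y$, we can choose $d$ points of prescribed classes one at a time so that their differentials are independent. The wedge product in (a) is thus not identically zero on the connected configuration space. It is therefore nonzero on an open set of full measure.

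For (b), group the functions by their larger index $a'$. The Jacobian is block triangular, and its diagonal blocks have full row rank by (a). □

The next lemma is the main step. We write $x_A=(x_a)_{a\in A}$ and $d_A=\sum_{a\in A}\dim M_{\ell_a}$.

**Lemma A.4.** *Fix $\theta$ and labels $\ell,\ell'$ on an index set partitioned into $A$ and $J$, with $|J|\ge2$. Suppose that $x\mapsto(\theta'(x),x'(x))$ is an analytic choice of rivals with labels $\ell'$ on a nonempty open set $\Omega\subset M^\ell$. Assume that, throughout $\Omega$:*

*(a) for each $j\in J$, $\dim M_{\ell_j}=\dim M_{\ell'_j}$, and $y\mapsto(\rho_\theta(x_a,y))_{a\in A}$ has an injective differential at $x_j$;*

*(b) the map $B(x)=(x_A,\theta'(x),x'_A(x))$ has rank at most $d_A+|J|-2$.*

*Under Assumption 4, there is $j\in J$ such that*

$$
\ell_a=\ell_j\iff\ell'_a=\ell'_j\qquad\text{for all }a\in A. \tag{A.1}
$$

*If $\ell$ and $\ell'$ both equal $1$ on $J$, Assumption 4 is needed only for $U\subset M_1$ and $c=1$.*

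*Proof.* Choose $x^*\in\Omega$ at which the rank of $B$ is maximal, and hence locally constant. Near $x^*$, the level set $\mathcal L=\{x:B(x)=B(x^*)\}$ is a submanifold of $\{x_A^*\}\times\prod_{j\in J}M_{\ell_j}$. By (b), its codimension there is at most $|J|-2$. The values $\theta'$ and $x'_A$ are constant on $\mathcal L$.

Apply Lemma A.2 to the tangent space of $\mathcal L$. For some $i\ne j$ in $J$, the projection of $\mathcal L$ to $(x_i,x_j)$ is a submersion at $x^*$. Take a local analytic section $(u,v)\mapsto x(u,v)$ through $x^*$. Let $u'(u,v)$ and $v'(u,v)$ be the $i$th and $j$th points of the rival of $x(u,v)$.

Put $\alpha(y)=(\rho_\theta(x_a^*,y))_{a\in A}$ and $\alpha'(y)=(\rho_{\theta'}(x'_a,y))_{a\in A}$. The rival equations give

$$
\alpha(u)=\alpha'\{u'(u,v)\}.
$$

Differentiate in $u$. Since $d\alpha$ is injective and the dimensions agree, $\partial_uu'$ is invertible, and then $d\alpha'$ is injective. Thus $\alpha'$ is locally one-to-one. It follows that locally $u'=h(u)$ for an analytic diffeomorphism $h:U\to U'$. In the same way $v'=g(v)$ for an analytic diffeomorphism $g:V\to V'$. Consequently

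$$
\rho_\theta(u,v)=\rho_{\theta'}(h(u),g(v)),\qquad
\rho_\theta(u,x_a^*)=\rho_{\theta'}(h(u),x'_a) \tag{A.2}
$$

for all $u\in U$, $v\in V$ and $a\in A$.

Suppose that $\ell_a=\ell_j$. Consider $F(u',t)=\rho_\theta(h^{-1}(u'),t)$ on $U'\times M_{\ell_j}$. By (A.2), $F(\cdot,t)$ is a class-$\ell'_j$ profile under $\theta'$ for $t\in V$. At $t=x_a^*$ it is a class-$\ell'_a$ profile. Assumption 4 gives $\ell'_a=\ell'_j$.

Conversely, suppose that $\ell'_a=\ell'_j$. Consider $F(u,t)=\rho_{\theta'}(h(u),t)$ on $U\times M_{\ell'_j}$. It is a class-$\ell_j$ profile under $\theta$ for $t\in V'$, and a class-$\ell_a$ profile at $t=x'_a$. Hence $\ell_a=\ell_j$. □

**Lemma A.5.** *Fix $\theta,a,c$, and let $M_c$ be compact. Suppose that distinct points of $M_c$ have distinct profiles on $M_a$, and that the spanning condition of Assumption 3 holds at every $y\in M_c$. Let $U\subset M_a$, $T$ and $F$ be as in Assumption 4. If $F(\cdot,t)$ is a class-$c$ profile on a nonempty open set of $t$, then it is one for every $t\in T$.*

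*Proof.* By analyticity in $u$, both hypotheses remain true with $u$ restricted to $U$. By compactness, finitely many $u_1,\dots,u_r\in U$ make $E(y)=(\rho_\theta(u_l,y))_l$ an immersion of $M_c$. This map separates distinct points in an open neighborhood of the diagonal of $M_c\times M_c$. The remaining pairs form a compact set, so finitely many further $u_l$ make $E$ an analytic embedding.

Let $e(t)=(F(u_l,t))_l$, and let $T_0\neq\emptyset$ be the interior of $e^{-1}(E(M_c))$. If $t$ lies in the closure of $T_0$, then $e(t)\in E(M_c)$. Compose the local equations of $E(M_c)$ with $e$. They vanish on a nonempty open part of a connected neighborhood of $t$, and hence on all of it. So $T_0$ is closed, and $T_0=T$.

Finally, $F(u,t)=\rho_\theta\{u,E^{-1}(e(t))\}$ holds on a nonempty open set of $t$. Both sides are analytic in $t$, so it holds on $T$. □

### A.2. Proof of Lemma 2.1

In Examples 1 and 2, the gradient of $\rho_\theta(u,y)$ in $y$ is a nonzero multiple of $y-u$. This gives Assumption 3. A rigid motion applied to both copies of $\mathbb R^d$ is a symmetry. Any $d$ points can be moved so that $z_1=0$ and $z_i\in\operatorname{span}(e_1,\dots,e_{i-1})$. These conditions define a subspace of codimension $d(d+1)/2$.

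For Assumption 4, note that a polynomial equation in values and derivatives of $F(\cdot,t)$ holds for all $t$ once it holds on an open set. In Example 1, class-$c$ profiles have the form $f(u)=\|u-z\|^2+b_c$, with $b_1\ne b_2$. They satisfy $\|\nabla f\|^2=4(f-b_c)$, and profiles of the other class do not.

In Example 2, class-$c$ profiles have the form $f=b_c-g$, with $g=2\sigma^2\kappa(\cdot,z)$ and $b_1\ne b_2$. The function $h=b_c-f$ satisfies

$$
h\,\partial_1^2h-(\partial_1h)^2+h^2=0 .
$$

For a profile of the other class, $h=g+\beta$ with $\beta\ne0$, and the left side equals $\beta(\partial_1^2g+2g+\beta)$. This is analytic on $\mathbb R^d$ and tends to $\beta^2$ at infinity, so it cannot vanish on an open set.

In Example 3, drop $\theta$ from the notation. For a tangent vector $v$ at $y\in M_c$ and for $u\in M_a$,

$$
d_y\rho(u,y)v=2\langle F(y)-F(u)+\mu_c-\mu_a,\;dF_yv\rangle .
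$$

If this vanishes for all $u$, differentiating at $u=y$ along $v$ gives $\|dF_yv\|^2=0$. Hence $v=0$, and the spanning condition holds everywhere.

If $y,y'\in M_c$ have the same profile on $M_a$, then $\langle F(u),F(y)-F(y')\rangle$ is constant in $u$. Taking $u=y$ and $u=y'$ gives $y=y'$. Thus Lemma A.5 applies. On $M_a$, a class-$a$ profile attains the value $2\tau^2$, and by disjointness a profile of the other class does not. By analyticity, the two cannot agree on an open set. Assumption 4 follows. □

### A.3. Proof of Theorem 3.1

Fix $\ell'$, and suppose that a non-null set of $x\in M^\ell$ has rivals with labels $\ell'$. Let $A$ be any set of $d$ indices and $J$ its complement, so that $|J|=n+1-d\ge2$.

Applying a symmetry to all points of a rival gives another rival. We may therefore require $x'_A\in Z$, where $\dim Z=d^2-s$. Lemma A.1 gives an analytic choice of such rivals on an open set $\Omega$. Shrink $\Omega$ so that the conclusions of Lemma A.3 hold. Condition (a) of Lemma A.4 is then satisfied.

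The map $B$ takes values in $(\prod_{a\in A}M_{\ell_a})\times\Theta\times Z$, which has dimension $2d^2+k-s$. Its values satisfy the $d(d-1)/2$ equations

$$
\rho_\theta(x_a,x_{a'})=\rho_{\theta'}(x'_a,x'_{a'}),\qquad a<a'\text{ in }A .
$$

By Lemma A.3(b), their differentials in $x_A$ are already independent. Hence

$$
\operatorname{rank}B-d_A\le\frac{d(d+1)}2+k-s=n^*-d-1\le|J|-2 .
$$

Lemma A.4 provides $j\notin A$ satisfying (A.1).

If $\ell'$ differs from $\ell$ only at the index $a$, choose $A$ to contain $a$. Then $\ell'_j=\ell_j$, and (A.1) forces $\ell'_a=\ell_a$, a contradiction. If $d\ge2$, any two indices $a,a'$ can be put in $A$. Since there are two classes, (A.1) shows that $\ell_a=\ell_{a'}$ exactly when $\ell'_a=\ell'_{a'}$. There are finitely many $\ell'$, so both assertions follow. □

### A.4. Proof of Theorem 3.2

We prove the following statement under Assumption 2.

$(*)$ *If almost every $x\in M^\ell$ has no rival with labels $\ell'$, then $\mathbb P\{Q(\ell')\le Q(\ell)\}\to0$.*

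Given $\epsilon>0$, there is $C$ such that, for all large $p$, with probability at least $1-\epsilon$,

$$
\|D-G(\theta,x)\|+r_p\,\omega(\theta,x)<Cr_p .
$$

Suppose that this holds and that $Q(\ell')\le Q(\ell)$. Then some $(\theta',x')\in\Theta\times M^{\ell'}$ has $\omega(\theta',x')\le C$ and $\|G(\theta,x)-G(\theta',x')\|\le2Cr_p$.

The image under $G$ of $\{\omega\le C\}\cap(\Theta\times M^{\ell'})$ is compact, and almost surely does not contain $G(\theta,x)$. The distance from $G(\theta,x)$ to this image is thus almost surely positive, and its law does not depend on $p$. The probability that it is at most $2Cr_p$ tends to zero. Since $\epsilon$ is arbitrary, $(*)$ follows.

Both parts of the theorem follow from $(*)$ and Theorem 3.1. □

### A.5. Proof of Theorem 3.3

Let $d_1=\dim M_1$. The argument for Example 3 with $a=c=1$ shows that the spanning condition holds on $M_1$ and that Lemma A.5 applies. A class-1 profile attains $2\tau_\theta^2$ on $M_1$, and a class-2 profile does not. Hence Assumption 4 holds for $U\subset M_1$ and $c=1$.

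Suppose that a non-null set of configurations has rivals in which only the test label is changed. Discard the class-2 training points. By Fubini's theorem, the remaining configurations with such rivals still form a non-null set. Choose rivals analytically by Lemma A.1.

Let $A$ consist of the test index and $d_1$ class-1 training indices, so that $|J|=n_1-d_1$. Apply Lemma A.3 to the class-1 training points, with $d_1$ in place of $d$. After shrinking $\Omega$, this gives condition (a) of Lemma A.4, together with $d_1(d_1-1)/2$ independent equations on the values of $B$. The variables $(\theta',x'_A)$ have dimension at most $k+d_1^2+d$. Therefore

$$
\operatorname{rank}B-d_A\le k+d+\frac{d_1(d_1+1)}2\le n_1-d_1-2 .
$$

Now (A.1), with $a=0$ and $\ell_j=\ell'_j=1$, contradicts $\ell'_0\ne\ell_0$. Statement $(*)$ completes the proof. □

### A.6. Proof of Theorem 4.1

A classifier may ignore observations, so we may assume that $n+1=n^*=L+k$, where $L=(d+1)(d+2)/2-s$. Write points of $\mathbb R^{d+1}$ as $a=(v,w,h)\in\mathbb R^j\times\mathbb R^{d-j}\times\mathbb R$.

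*Choice of points.* An infinitesimal rigid motion is a map $\xi(a)=Sa+t$ with $S$ skew-symmetric. For $\gamma\in\mathbb R^{d-j}$, put $\nu(\gamma)=(0,-\gamma,1)$. Consider the linear functionals $\xi\mapsto\nu(\gamma)^T\xi(a)$ as $a$ and $\gamma$ vary.

Their common kernel consists of the motions with values in $\mathbb R^j\times\{0\}$. By skew-symmetry, these are the infinitesimal rigid motions of $\mathbb R^j$, a space of dimension $s$. The functionals therefore span a space of dimension $L$.

Choose $(a_i,\gamma_i)$, $0\le i<L$, giving independent functionals, and choose $k$ further pairs arbitrarily. Write $a_i=(v_i,w_i,h_i)$. After a small perturbation, the $w_i$ are distinct. Choose $\beta$ so that all the nodes $w_i$ and $w_i+\beta$ are distinct.

*The model.* Let $\ell$ and $\ell'$ have the given training labels, with $\ell_0=1$ and $\ell'_0=2$. By Hermite interpolation, there is a polynomial $P$ with

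$$
P(w_i)=h_i-1\{\ell_i=2\},\qquad P(w_i+\beta)=h_i-1\{\ell'_i=2\},
$$

and with gradient $\gamma_i$ at both nodes. For $1\le l\le k$, let $P_l$ be a polynomial equal to $1$ at the two nodes of index $L+l-1$ and to $0$ at all other nodes.

Add to $P$ a high power of the product of squared distances to the nodes. This preserves the interpolation conditions, and ensures that $P_\theta=P+\sum_l\theta_lP_l$ is not affine for any $\theta\in\Theta=\mathbb R^k$. With $M_c=\mathbb R^d$, set

$$
\Phi_\theta\{(v,w),c\}=\big(v,w,P_\theta(w)+1\{c=2\}\big),\qquad
\rho_\theta(x,y)=\|\Phi_\theta(x)-\Phi_\theta(y)\|^2+2 .
$$

Rigid motions in $v$ give $s$ removable coordinates, as in Section A.2. Since $P_\theta$ is not affine, $\Phi_\theta(U)$ affinely spans $\mathbb R^{d+1}$ for each nonempty open $U$. This gives Assumption 3.

It also shows that $\Phi_\theta(y)$ is an affine function of the values of the profile of $y$ at $d+2$ suitable points of $U$. The equation $h-P_\theta(w)=1\{c=2\}$ is thus a polynomial equation in those values. It holds for class $c$ and fails for the other class. Assumption 4 follows as in Section A.2.

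*The data.* Let the latent positions be independent $N(0,I_d)$ vectors. For $\theta\in\Theta$ and a rigid motion $g$ of $\mathbb R^{d+1}$, let

$$
X_i=W\,g\{\Phi_\theta(x_i)\}+\varepsilon_i ,
$$

where $W\in\mathbb R^{p\times(d+1)}$ and the $\varepsilon_i$ have independent standard normal entries. Given $x$, each $D_{ii'}$ is distributed as $\rho_\theta(x_i,x_{i'})\chi^2_p/p$. So Assumption 2 holds with $r_p=p^{-1/2}$.

*The two labels overlap.* Consider the map $\Lambda(g,\theta,x)=(g\{\Phi_\theta(x_i)\})_{i=0}^n$. Under the labels $\ell$, it takes the value $(a_i)$ at $g=\mathrm{id}$, $\theta=0$ and positions $(v_i,w_i)$.

It is a submersion there. Varying the $i$th position spans $\nu(\gamma_i)^\perp$ in the $i$th factor. Modulo these hyperplanes, a variation $(\xi,\dot\theta)$ produces

$$
\Big(\nu(\gamma_i)^T\xi(a_i)+\sum_l\dot\theta_lP_l(w_i)\Big)_{i=0}^n .
$$

The first $L$ entries can be prescribed through $\xi$, and then the last $k$ through $\dot\theta$. Under the labels $\ell'$, the same calculation applies at $\theta=0$ and positions $(v_i,w_i+\beta)$, with $g$ the translation by $(0,-\beta,0)$. The value is again $(a_i)$.

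Give $(g,\theta)$ a prior with a positive continuous density. Under either test label, the law of $\Lambda$ then dominates a positive multiple of Lebesgue measure on one neighborhood of $(a_i)$. The conditional law of the data given $\Lambda$ does not depend on the test label. The two mixture laws of the data therefore share a component whose mass is positive and independent of $p$.

Hence the Bayes error is bounded away from zero. A sequence of classifiers that was perfect for every $(g,\theta)$ would have prior-averaged error tending to zero, by dominated convergence. This is a contradiction. □

### A.7. Proof of Proposition 4.2

By discarding points, it suffices to consider $N=2d+2$ points including the test point. Fix a configuration $x$ of distinct points, and consider a rival in which only the test label is changed. Its points are distinct, since $\rho(x_i,x_j)>2\tau^2$. It is not a permutation of $x$, since the class counts differ. So $t\ge1$ of its points are new, meaning that they do not occur in $x$.

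Fix which points are new and how the others coincide with points of $x$. There are finitely many such patterns. By polynomial interpolation, any $2N$ or fewer distinct points have affinely independent images under $\varphi$. The values $\rho-2\tau^2$ on their unordered pairs are therefore independent linear functionals of $H$.

It follows that the rival equations involving a new point are independent linear equations in $H$. Their number is

$$
t(N-t)+\frac{t(t-1)}2\ge\frac{t(N-1)}2>td .
$$

The new points have $td$ coordinates. So the joint solution set, in $H$ and the new points, is a manifold of smaller dimension than the space of matrices $H$. Its projection to that space is null.

The set of pairs $(H,x)$ admitting such a rival is $\sigma$-compact, and hence measurable. By Fubini's theorem, for almost every $H$, almost every $x$ has no such rival. Apply $(*)$. □

### A.8. Proof of Theorem 4.3

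Let $X=[X_1,\dots,X_n]$. Given the latent positions, the rows of $[X,X_0]$ are independent centered Gaussian vectors. Let $C$ be the covariance matrix of a row of $X$, and put $c=C^{-1}X^Tw$. Given $X$ and all latent positions, $w^TX_0-b$ is normal, possibly degenerate, with mean

$$
\psi(z_0,y_0)=\sigma^2\sum_{i=1}^nc_i\kappa(z_i,z_0)-b+\delta^2y_0\sum_{i=1}^nc_iy_i .
$$

The classifier errs with conditional probability at least $1/2$ whenever the rule "choose class 1 if $\psi\ge0$" errs. The test position $z_0$ is independent of $(c,b,z_1,\dots,z_n)$. It therefore suffices to bound the error of this rule from below, uniformly in $(c,b)$, on an event of positive probability for the training positions.

Choose $R>1$ with $n\exp\{-(R-1/2)^2/2\}\le0.1$. With positive probability, the training positions lie in a fixed large ball and are at least $R$ apart. Fix a ball $B_0$ of radius $1/2$ at distance at least $R$ from the large ball.

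If $c=0$, the rule is constant and has average error $1/2$. Otherwise rescale $(c,b)$ so that $\max_i|c_i|=|c_{i^*}|=1$. We show that, on some ball of radius $1/2$, $\psi$ has one strict sign for both labels. This property is unchanged by negating $(c,b)$, so we may assume that $c_{i^*}=1$.

The sum $\sum_ic_i\kappa(z_i,z_0)$ is at least $e^{-1/8}-0.1>0.78$ on the ball of radius $1/2$ about $z_{i^*}$. It is at most $0.1$ on $B_0$. The last term of $\psi$ has absolute value at most $n\delta^2/4\le\sigma^2/4$. If $b\le0.44\sigma^2$, then $\psi>0$ on the first ball for both labels. If $b>0.44\sigma^2$, then $\psi<0$ on $B_0$ for both labels.

In either case one class is misclassified throughout a ball of radius $1/2$ contained in a fixed bounded set. The standard normal probability of such a ball is bounded below, independently of $p$ and of the classifier. □
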